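# Distributed Model Predictive Control for Stabilizable Linear Systems with Nearly Maximal Adaptive Terminal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative distributed model predictive control (DMPC) of dynamically coupled linear systems with bounded polyhedral constraints and positive definite quadratic costs. Known schemes with adaptive terminal sets presuppose a structured Lyapunov function, and may be feasible on only a small part of the maximal control invariant set $\mathcal C$. We construct terminal ingredients that exist for every stabilizable network and give a quadratic program in which only neighbors are coupled. The scheme is recursively feasible, exponentially stabilizing, and feasible on $(1-\varepsilon)\mathcal C$. Its terminal set uses $O(\nu\kappa\log(\kappa/\varepsilon))$ shared variables per link, where $\nu$ is the local state dimension and $\kappa$ quantifies stabilizability. For $\kappa\ge8$ and $\varepsilon\le1/\kappa$, this is worst-case optimal among all convex formulations, up to an absolute constant. Suppose also that the data and the Riccati solution are uniformly bounded and that the graph has polynomial growth. Then $O(\log(1/\delta))$ extra prediction stages, regardless of the network size, bring the closed-loop cost within a factor $1+\delta$ of the constrained optimum on all of $(1-\delta)\mathcal C$.

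## 1. Introduction

Power grids, building districts and similar networks are too large to be run by one controller. A distributed design should ask of each subsystem an effort that does not grow with the network, and should lose little against the centralized optimum. For unconstrained linear-quadratic problems both goals can be met, under uniform stabilizability and detectability and a growth condition on the graph [1, 2].

State and input constraints are usually handled by model predictive control (MPC) [3]. In non-cooperative distributed schemes each subsystem guards against the behavior of its neighbors [4, 5]. In cooperative schemes, considered here, the subsystems jointly solve one problem, for instance by the alternating direction method of multipliers [6]. The difficulty lies in the terminal ingredients. The best terminal set is the maximal control invariant set $\mathcal C$, but in general it couples all subsystems.

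Conte et al. [7] use level sets of a separable Lyapunov function instead. Darivianakis, Eichler and Lygeros [8] use an invariant product of ellipsoids, and optimize its radii and the terminal controller online through linear matrix inequalities (LMIs). Their main result, [8, Proposition 2], is recursive feasibility and asymptotic stability of this adaptive scheme. Later versions also adapt the centers [9–11], and [12] uses the invariant set of a localized closed loop. These methods need structure that a stabilizable network may lack, and they do not bound the part of $\mathcal C$ that is lost. For one fixed plant, $\mathcal C$ can be approximated by set iterations [13–15], and invariant sets can be represented implicitly [16–18]. The terminal set can also be omitted [19–23], in which case feasibility is typically certified on sublevel sets of a plant-wide cost. To our knowledge, none of these works approximates $\mathcal C$ and the constrained optimal cost uniformly in the network size.

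This paper strengthens the result of [8] as follows, for bounded constraints and positive definite costs.

- Stabilizability alone yields a recursively feasible and exponentially stabilizing scheme that is feasible on $(1-\varepsilon)\mathcal C$ (Theorem 3). It needs no terminal controller or LMI. The price is $N$ extra prediction stages. A variant contains the whole feasible set of [8] (Proposition 1).
- For uniformly bounded data and Riccati solution on graphs of polynomial growth, $N=O(\log(1/\delta))$ gives a $(1+\delta)$-optimal closed loop on $(1-\delta)\mathcal C$, whatever the number of subsystems (Theorem 4).
- At high accuracy, no convex formulation can share fewer variables per link in the worst case, up to a constant factor. The growth condition cannot be dropped (Theorem 5).

Several ingredients are borrowed. A freely optimized tail serves as terminal cost in [23], increasing weights appear in [22], and constraints that shrink along the horizon appear in [13, 24]. Switching to a stabilizing response at each possible time underlies the estimates of [19]. Our contribution is one average over switching times that restores the constraints and decreases the cost simultaneously, with an exponentially small loss that does not depend on the dimension. The lower bounds use the Borsuk–Ulam theorem, which is applied to convex representations in learning theory in [25].

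Section 2 states the problem, Section 3 develops the scheme, and Section 4 gives examples and lower bounds. Section 5 concludes.

**Notation.** The Euclidean norm and its operator norm are $\|\cdot\|$. For a vector $z$ with one block $z_i$ per subsystem, $\|z\|_\infty=\max_i\|z_i\|$. The vector of ones is $\mathbf 1$, and $\preceq$ is the semidefinite order.

## 2. Problem formulation

### 2.1 Coupled constrained linear systems

Consider $M$ subsystems on an undirected graph. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $\nu$ be the largest local state dimension. Subsystem $i$ obeys

$$
x_{i,t+1}=\sum_{j\in\mathcal N_i}A_{ij}x_{j,t}+B_iu_{i,t},\qquad x_{\mathcal N_i,t}\in\mathcal X_{\mathcal N_i},\qquad u_{i,t}\in\mathcal U_i, \tag{1}
$$

where $B_i=0$ is allowed. We abbreviate (1) as $x_{t+1}=Ax_t+Bu_t$ and $z_t=(x_t,u_t)\in\mathcal Z=\mathcal X\times\mathcal U$. The stage cost is a sum of nonnegative quadratic forms,

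$$
\ell(z)=\sum_i\ell_i(x_{\mathcal N_i},u_i)=x^\top Qx+u^\top Ru .
$$

**Assumption 1.** The sets $\mathcal X_{\mathcal N_i}$ and $\mathcal U_i$ are polyhedra with the origin in their interior, $\mathcal Z$ is bounded, $Q$ and $R$ are positive definite, and $(A,B)$ is stabilizable.

This assumption holds throughout. It weakens the controllability assumed in [8]. It adds boundedness and $Q\succ0$, both of which hold in the examples of [8].

Let $|z|=\min\{s\ge0:z\in s\mathcal Z\}$ and $|x|=|(x,0)|$. This gauge is subadditive and positively homogeneous, and $|x|\le|(x,u)|$. A *trajectory from $x$* is a sequence $z=(z_t)_{t\ge0}$ that obeys the dynamics with $x_0=x$. Its cost is $J(z)=\sum_t\ell(z_t)$, and it is *admissible* if it stays in $\mathcal Z$. The set $\mathcal C$ consists of the states that have an admissible trajectory, and $J^*(x)$ is the infimum of $J$ over these trajectories.

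**Definition 1.** A number $\kappa\ge1$ is a *stabilizability bound* if there are $c_k\ge0$ with $\sum_{k\ge0}c_k\le\kappa$ such that every $x$ has a trajectory $\phi(x)$, not necessarily admissible, with

$$
|\phi_k(x)|\le c_k|x|\quad(k\ge0),\qquad J(\phi(x))\le\kappa\,x^\top Qx. \tag{2}
$$

Any stabilizing linear feedback, however dense, provides such a bound. Our controller uses only the number $\kappa$.

To compare networks of different sizes we use the following class.

**Definition 2.** For $\beta\ge1$, a network is *$\beta$-regular* if:

- **(R1)** $\|A\|,\|B\|\le\beta$, $\ \beta^{-1}I\preceq Q,R\preceq\beta I$, and $\beta^{-1}\|z\|_\infty\le|z|\le\beta\|z\|_\infty$ for all $z$.
- **(R2)** The Riccati matrix $P$ of the unconstrained infinite-horizon problem satisfies $P\preceq\beta I$.
- **(R3)** Every ball of radius $r$ in the graph has at most $\beta(1+r)^\beta$ nodes.

Condition (R2) is necessary for any controller to have cost at most $\beta\|x\|^2$ near the origin.

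### 2.2 MPC formulation

An MPC problem with horizon $T\ge1$ minimizes $\sum_{t<T}\ell(z_t)+W(x_T)$ subject to (1) and $x_T\in\mathcal S$. The usual requirements on $\mathcal S$ and $W$ [3] take the following form.

**Definition 3.** Let $\mathcal S$ be nonempty, compact and convex, and let $W:\mathcal S\to[0,\infty)$ be bounded, convex and lower semicontinuous. Then $(\mathcal S,W)$ is a *terminal pair* if every $x\in\mathcal S$ has an input $u$ with

$$
(x,u)\in\mathcal Z,\qquad Ax+Bu\in\mathcal S,\qquad W(Ax+Bu)\le W(x)-\ell(x,u). \tag{3}
$$

We measure how distributed a set is by the number of variables on which neighbors must agree.

**Definition 4.** A set $\mathcal S$ has *width at most $d$* if there are convex sets $\mathcal K_i$ with the following property. A state $x$ lies in $\mathcal S$ exactly when there are link variables $s_{ij}=s_{ji}\in\mathbb R^d$ with

$$
\big(x_i,(s_{ij})_{j\in\mathcal N_i\setminus\{i\}}\big)\in\mathcal K_i\quad\text{for all }i .
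$$

The sets $\mathcal K_i$ are arbitrary, so private variables and local LMIs are free of charge. Each choice of link variables selects a product of local sets. The terminal set is adaptive in that this choice is made online, as the radii are in [8]. Unlike [8], we require invariance only of the union of these products.

## 3. Adaptive distributed MPC

### 3.1 Invariant terminal sets

Fix a stabilizability bound $\kappa$, a number $\varepsilon$ and an integer $N$ with

$$
0<\varepsilon\le\tfrac13,\qquad N\ge4\kappa\ln(3\kappa/\varepsilon),\qquad\eta:=\varepsilon/N. \tag{4}
$$

A *tail from $x$* is a sequence $y_k=(\xi_k,v_k)$, $0\le k\le N$, such that

$$
\xi_0=x,\qquad \xi_{k+1}=A\xi_k+Bv_k\ \ (k<N),\qquad y_k\in(1-k\eta)\mathcal Z\ \ (k\le N). \tag{5}
$$

The terminal set $\mathcal X_f$ consists of the states that have a tail. A tail need not end near the origin.

To prove invariance we must shift a tail by one step. Let $q=1-1/(2\kappa)$ and

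$$
\Pi_k=\frac{q^{-k}-1}{q^{-N}-1}\quad(0\le k\le N),\qquad\pi_k=\Pi_k-\Pi_{k-1}\quad(1\le k\le N).
$$

The $\pi_k$ are positive, increasing, and sum to one. By (4) and $e^s\ge es$,

$$
q^{-N}\ge\big(e^{N/(4\kappa)}\big)^2\ge\frac{eN}{4\kappa}\cdot\frac{3\kappa}{\varepsilon}\ge\frac2\eta\ge1+\frac1\eta .
$$

Consequently

$$
\kappa\pi_k=\frac12\Big(\Pi_k+\frac1{q^{-N}-1}\Big)\le\frac{\Pi_k+\eta}{2}. \tag{6}
$$

Given a tail $y$ and $1\le j\le N$, consider the trajectory that follows $y$ before time $j$ and then continues as $\phi(\xi_j)$. Average these trajectories with weights $\pi_j$. The result is a trajectory $\hat y$ with $\hat y_0=y_0$ and

$$
\hat y_k=(1-\Pi_k)y_k+\sum_{j=1}^{\min(k,N)}\pi_j\,\phi_{k-j}(\xi_j), \tag{7}
$$

where the first term is absent for $k>N$. Define $y^+=(\hat y_1,\dots,\hat y_{N+1})$.

**Theorem 1.** *Let (4) hold. If $y$ is a tail from $x$, then $y^+$ is a tail from $Ax+Bv_0$. The set $\mathcal X_f$ is a control invariant polytope of width at most $2\nu(N+1)$, and*

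$$
(1-\varepsilon)\mathcal C\subseteq\mathcal X_f\subseteq\mathcal C .
$$

*Proof.* The sequence $y^+$ obeys the dynamics and starts at $Ax+Bv_0$. Since $|\xi_j|\le1$ and the $\pi_j$ increase, the sum in (7) has gauge at most $\kappa\pi_{\min(k,N)}$. For $1\le k\le N$, inequality (6) and $1-k\eta\ge\frac12$ give

$$
|\hat y_k|\le(1-\Pi_k)(1-k\eta)+\frac{\Pi_k+\eta}2\le1-k\eta+\frac\eta2\le1-(k-1)\eta .
$$

Also $|\hat y_{N+1}|\le(1+\eta)/2\le\frac23\le1-N\eta$. Hence $y^+$ is a tail.

Thus $\mathcal X_f$ is control invariant, and so it lies in $\mathcal C$. It is a projection of the polytope (5). A state in $(1-\varepsilon)\mathcal C$ has a trajectory in $(1-\varepsilon)\mathcal Z$, whose first $N+1$ stages form a tail.

Finally, let $s_{ij}$ hold the tail states of subsystems $i$ and $j$. The constraints (5) of subsystem $i$ then involve only its own variables and its link variables. ∎

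### 3.2 Decrease of the terminal cost

Define

$$
F(y)=\sum_{k=0}^N(1+k\eta)\,\ell(y_k),\qquad V_f(x)=\min\{F(y):y\text{ is a tail from }x\}.
$$

The function $F$ is a sum of local costs. The shift that preserves the constraints also decreases it.

**Theorem 2.** *Let (4) hold. Every tail $y$ satisfies*

$$
F(y^+)\le F(y)-\ell(y_0)-\frac\eta3\sum_{k=1}^N\ell(y_k). \tag{8}
$$

*In particular, $(\mathcal X_f,V_f)$ is a terminal pair.*

*Proof.* Apply convexity of $\ell$ to (7). All weights in $F$ lie in $[1,\frac43]$, and $J(\phi(\xi_j))\le\kappa\,\ell(y_j)$ by (2). Therefore

$$
F(y^+)\le\sum_{k=1}^N\Big[\big(1+(k-1)\eta\big)(1-\Pi_k)+\tfrac43\kappa\pi_k\Big]\ell(y_k).
$$

By (6), the bracket is at most

$$
1+(k-1)\eta-\Pi_k+\tfrac23(\Pi_k+\eta)\le1+k\eta-\tfrac\eta3 .
$$

This proves (8), and an optimal tail gives (3). The function $V_f$ is bounded, convex and lower semicontinuous because it is a partial minimum of a convex quadratic over a polytope. ∎

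### 3.3 Recursive feasibility and stability

At the current state $x$, the subsystems solve

$$
\begin{aligned}
V(x)=\min\ &\sum_{k=0}^{T-1}\ell(z_k)+F(z_T,\dots,z_{T+N})\\
\text{s.t. }\ &x_0=x,\quad x_{k+1}=Ax_k+Bu_k,\quad z_k\in\mathcal Z\quad(0\le k<T),\\
&(z_T,\dots,z_{T+N})\text{ is a tail from }x_T,
\end{aligned} \tag{9}
$$

and apply $u_0$. This is a strictly convex quadratic program with the coupling pattern of (1). Let $\mathcal F$ be its set of feasible initial states, and let $J_{\rm cl}(x)$ be the cost of the closed loop from $x$.

**Theorem 3.** *Let Assumption 1 and (4) hold, and let $T\ge1$.*

1. *Problem (9) is recursively feasible on $\mathcal F$, and $(1-\varepsilon)\mathcal C\subseteq\mathcal F\subseteq\mathcal C$.*
2. *On $\mathcal F$ we have $J_{\rm cl}\le V$. Moreover, $V(x)\le(1+\varepsilon)J(z)$ for every trajectory $z$ from $x$ that stays in $(1-\varepsilon)\mathcal Z$.*
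3. *The origin is exponentially stable on $\mathcal F$. Along the closed loop,*

$$
V(x_{t+T+1})\le(1-\sigma)V(x_t),\qquad\sigma=\big((T+1)^2+4/\eta\big)^{-1}. \tag{10}
$$

*Proof.* Let $\Psi$ be the quadratic form minimized in (9). Let $z^t$ be the optimal plan at time $t$, with tail $y$. By Theorem 1, the plan $\tilde z=(z^t_1,\dots,z^t_T,y^+)$ is feasible at time $t+1$. This gives recursive feasibility and $\mathcal F\subseteq\mathcal C$. Truncating a trajectory in $(1-\varepsilon)\mathcal Z$ gives a feasible plan. This proves the other inclusion and the upper bound on $V$.

Optimality of $z^{t+1}$ over a convex set gives $\Psi(\tilde z)\ge\Psi(z^{t+1})+\Psi(\tilde z-z^{t+1})$. Together with (8), this yields

$$
D_t:=V(x_t)-V(x_{t+1})\ge\ell(z^t_0)+\frac\eta3\sum_{k>T}\ell(z_k^t)+\Psi(\tilde z-z^{t+1}). \tag{11}
$$

Summing over $t$ gives $J_{\rm cl}\le V$.

Since $\ell^{1/2}$ is a norm, (11) implies

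$$
\ell(z_0^t)^{1/2}\le D_t^{1/2},\qquad\ell(z^t_k)^{1/2}\le\ell(z^{t+1}_{k-1})^{1/2}+D_t^{1/2}\quad(1\le k\le T).
$$

Put $\Delta=D_t+\dots+D_{t+T}$. Iterating and applying the Cauchy–Schwarz inequality gives $\ell(z_k^t)\le(T+1)\Delta$ for $0\le k\le T$. By (11), the stages $k>T$ contribute at most $4D_t/\eta$ to $V(x_t)$. Hence $V(x_t)\le\Delta/\sigma$, which is (10).

If $|x|\le(1-\varepsilon)/\kappa$, then $\phi(x)$ stays in $(1-\varepsilon)\mathcal Z$, so $V(x)\le(1+\varepsilon)\kappa\,x^\top Qx$. Since $V$ is bounded, there is a network-dependent $c$ with $x^\top Qx\le V(x)\le c\|x\|^2$ on $\mathcal F$. Exponential stability follows. ∎

Every recursively feasible scheme has its feasible set in $\mathcal C$. So $\mathcal F$ contains the feasible set of any such scheme, of any horizon, scaled by $1-\varepsilon$. For a given terminal pair, even this scaling can be avoided.

**Proposition 1.** *Let (4) hold and let $(\mathcal S,W)$ be a terminal pair. On $\operatorname{conv}(\mathcal S\cup\mathcal X_f)$ define*

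$$
\bar W(x)=\min\big\{\lambda W(x')+(1-\lambda)V_f(x''):\ x=\lambda x'+(1-\lambda)x'',\ x'\in\mathcal S,\ x''\in\mathcal X_f,\ \lambda\in[0,1]\big\}.
$$

*This is a terminal pair, and its MPC problem is recursively feasible and exponentially stabilizing. At equal horizons, its feasible set contains those of both original problems, and its optimal value is at most either of theirs.*

*Proof.* By compactness, the minimum is attained and $\bar W$ is lower semicontinuous. It is bounded, and it is convex as the convex hull of two convex functions. If $u'$ and $u''$ satisfy (3) at the minimizers $x'$ and $x''$, then $\lambda u'+(1-\lambda)u''$ satisfies (3) at $x$. The choices $\lambda=0,1$ give the comparisons.

Appending the input from (3) to a shifted plan shows recursive feasibility and a decrease of the optimal value by the stage cost. The optimal value is bounded and is at most $V$ near the origin. Exponential stability follows as in Theorem 3. ∎

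This covers the terminal sets of [8]. The LMIs (6)–(8), (10) and (11) of that paper are jointly convex in the radii $\rho_i>0$ of the ellipsoids and in auxiliary variables. Each solution gives a feedback under which the product of ellipsoids is admissible and invariant. Taking Schur complements in their (10) and summing with their (11) gives, with their local cost matrices $P_i$,

$$
\sum_i\rho_i^{-1}\big[(x_i^+)^\top P_ix_i^+-x_i^\top P_ix_i+\ell_i\big]\le0 .
$$

In [8] this inequality is stated without the weights $\rho_i^{-1}$. We use only the weighted form, which is what the LMIs yield.

Since $\mathcal X$ is bounded, all radii are at most some $\bar\rho$. The function $\bar\rho\sum_ix_i^\top P_ix_i/\rho_i$ is then bounded on these products, is jointly convex in $(x,\rho)$, and decreases by at least $\ell$. Take its infimum over the solutions whose product contains $x$, and let $W$ be the lower semicontinuous hull. Property (3) passes to the limit because $\mathcal U$ is compact. So whenever those LMIs are solvable, we obtain a terminal pair whose set contains all these products.

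### 3.4 Guarantees independent of the network size

In this subsection, $C$ denotes constants that depend only on $\beta$. We first show that a bounded Riccati solution controls $\kappa$. This is close to the spatial decay results of [1], and we give a direct proof.

**Proposition 2.** *Every $\beta$-regular network has a stabilizability bound that depends only on $\beta$.*

*Proof.* Along the unconstrained optimal trajectory from $x$, the value $x_t^\top Px_t$ contracts by the factor $1-\beta^{-2}$ per step, and $\sum_t\|u_t\|^2\le\beta^2\|x\|^2$. Hence there is $\tau=\tau(\beta)$ such that, with $G=[A^{\tau-1}B,\dots,B]$, every $x$ has an input sequence $\mathbf u$ with

$$
\|A^\tau x+G\mathbf u\|\le\tfrac14\|x\|,\qquad\|\mathbf u\|\le\beta\|x\| .
$$

Put $g=\sqrt\tau\beta^\tau\ge\|G\|$, $S=I-g^{-2}GG^\top$, $l=\lceil8g^2\beta^2\rceil$, and

$$
\Lambda=-g^{-2}G^\top\sum_{s=0}^{l-1}S^sA^\tau .
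$$

Then $A^\tau+G\Lambda=S^lA^\tau$. We have $\|S\|\le1$ and

$$
\|S^lG\|^2\le g^2\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2l}\le\frac{g^2}{2l}.
$$

Writing $A^\tau x=(A^\tau x+G\mathbf u)-G\mathbf u$ now gives $\|A^\tau+G\Lambda\|\le\frac12$.

Apply the inputs $\Lambda x$ for $\tau$ steps, and repeat from the state reached. This defines a linear response $\phi_k(x)=\Phi_kx$ with $\|\Phi_k\|\le C2^{-k/\tau}$. The matrix $\Lambda$ is built from boundedly many products of $A$, $B$ and their transposes. So block $i$ of $\Phi_kx$ depends only on subsystems within distance $C(k+1)$ of $i$. By (R3),

$$
\|\Phi_kx\|_\infty\le C(k+1)^{\beta/2}\,2^{-k/\tau}\|x\|_\infty .
$$

Both bounds are summable, and (R1) converts them into (2). ∎

A trajectory with a constraint margin may have a cost of order $M$ even when $\|x\|$ is moderate. The next result removes this excess and keeps half of the margin.

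**Proposition 3.** *In a $\beta$-regular network, let $0<\delta\le\frac12$ and $x\in(1-\delta)\mathcal C$. There is a trajectory $z'$ from $x$ that stays in $(1-\delta/2)\mathcal Z$ and satisfies $J(z')\le C\delta^{-\beta-3}\|x\|^2$.*

*Proof.* Let $z$ be a trajectory from $x$ in $(1-\delta)\mathcal Z$, so that $\|z_t\|_\infty\le\beta$. For an integer $r\ge1$, the set $\mathcal L=\{i:\|x_{i,0}\|>1/r\}$ has at most $r^2\|x\|^2$ elements. Define

$$
\chi_{i,t}=\max\Big\{0,\,1-\frac{\operatorname{dist}(i,\mathcal L)+t}{r}\Big\},\qquad\bar z_{i,t}=\chi_{i,t}z_{i,t},
$$

with $\chi=0$ if $\mathcal L$ is empty. The defects of $\bar z$ are $e_0=x-\bar x_0$ and $e_{t+1}=A\bar x_t+B\bar u_t-\bar x_{t+1}$. With $\phi$ from Proposition 2,

$$
z'_t=\bar z_t+\sum_{s=0}^t\phi_{t-s}(e_s)
$$

is a trajectory from $x$.

*Constraints.* The defect $e_0$ vanishes on $\mathcal L$, so $\|e_0\|_\infty\le1/r$. Moreover,

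$$
e_{i,t+1}=\sum_{j\in\mathcal N_i}(\chi_{j,t}-\chi_{i,t})A_{ij}x_{j,t}+(\chi_{i,t}-\chi_{i,t+1})x_{i,t+1}.
$$

Hence $\|e_s\|_\infty\le C/r$ for all $s$. Each block of $\bar x_{\mathcal N_i,t}-\chi_{i,t}x_{\mathcal N_i,t}$ has norm at most $\beta/r$. By (R1), it follows that $\bar x_{\mathcal N_i,t}\in(1-\delta+\beta^2/r)\mathcal X_{\mathcal N_i}$. Also $\bar u_{i,t}\in(1-\delta)\mathcal U_i$. Therefore

$$
|z_t'|\le|\bar z_t|+\kappa\max_s|e_s|\le1-\delta+C/r .
$$

With this constant, choose $r=\lceil2C/\delta\rceil$.

*Cost.* Both $\bar z_{i,t}$ and $e_{i,t+1}$ vanish unless $t<r$ and $\operatorname{dist}(i,\mathcal L)\le r$. By (R3), there are at most $Cr^{\beta+3}\|x\|^2$ such pairs $(i,t)$. Using also $\|e_0\|\le\|x\|$, we get

$$
J(\bar z)\le Cr^{\beta+3}\|x\|^2,\qquad\sum_s\|e_s\|^2\le Cr^{\beta+1}\|x\|^2 .
$$

The triangle inequality for $J^{1/2}$, (2) and the Cauchy–Schwarz inequality give

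$$
J(z')^{1/2}\le J(\bar z)^{1/2}+C\sum_{s=0}^r\|e_s\|\le Cr^{(\beta+3)/2}\|x\|. \qquad\blacksquare
$$

**Theorem 4.** *For every $\beta\ge1$ there is a constant $C_\beta$ with the following property. Given $0<\delta\le\frac12$, set*

$$
\varepsilon=\delta^{\beta+5}/C_\beta,\qquad N=\lceil C_\beta\ln(1/\delta)\rceil .
$$

*Consider any $\beta$-regular network satisfying Assumption 1, any $T\ge1$, and any $x_0\in(1-\delta)\mathcal C$. Then Problem (9) is feasible at all times, and with $\sigma$ as in (10),*

$$
J_{\rm cl}(x_0)\le(1+\delta)J^*(x_0),\qquad\|x_t\|^2\le C_\beta\,\delta^{-\beta-3}(1-\sigma)^{\lfloor t/(T+1)\rfloor}\|x_0\|^2 .
$$

*Proof.* Take $\kappa$ from Proposition 2. For large $C_\beta$, condition (4) holds and $\varepsilon\le\delta/3$. So Theorem 3 applies and gives feasibility.

Let $z$ be any admissible trajectory from $x_0$, let $z'$ be as in Proposition 3, and put $\theta=2\varepsilon/\delta$. The trajectory $(1-\theta)z+\theta z'$ stays in $(1-\varepsilon)\mathcal Z$. Since $J$ is convex and $\|x_0\|^2\le\beta J(z)$,

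$$
J_{\rm cl}(x_0)\le V(x_0)\le(1+\varepsilon)\big(1+C\varepsilon\delta^{-\beta-4}\big)J(z)\le(1+\delta)J(z)
$$

for large $C_\beta$. Take the infimum over $z$.

The decay estimate follows from (10), from $\|x_t\|^2\le\beta V(x_t)$, and from $V(x_0)\le(1+\varepsilon)J(z')$. ∎

The design phase thus consists of choosing two numbers, $\varepsilon$ and $N$. One choice serves every $\beta$-regular network, so no terminal ingredient needs redesign when the network changes within this class. The online phase solves (9) by any convergent distributed method.

## 4. Examples

The first example compares the scheme with structured terminal sets. The second shows that its size cannot be reduced in general.

### 4.1 Illustrative example

Take $M\ge5$ scalar subsystems

$$
x_i^+=0.4\,(x_i+x_{i+1}-x_{i-1}),
$$

where missing neighbors count as zero and an input is added to the first equation. All states and inputs lie in $[-1,1]$, and $Q$ and $R$ are identities. The system is controllable. Since $A-0.4I$ is skew-symmetric with norm at most $0.8$, the matrix $A$ is invertible and $\|A\|^2\le0.8$. Hence $P\preceq5I$, and the network is $5$-regular. Theorem 4 applies with $T=1$ and with $N$ independent of $M$.

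Now suppose that a product of sets with diameters $\omega_i$ is control invariant, and put $\omega_{M+1}=0$. The unactuated equations give

$$
\omega_{i-1}+\omega_{i+1}\le1.5\,\omega_i\qquad(2\le i\le M).
$$

Adding these for $i=2,3,4,5$ with weights $2,3,3,2$ yields $\omega_3=\omega_4=0$, and then all $\omega_i$ vanish. The product is therefore a single equilibrium, and the equilibria form a line. Thus the feasible sets of [8–11] lie in a subspace of dimension at most $T+1$. They have empty interior unless $T\ge M-1$.

An ellipsoid $\{\sum_iP_ix_i^2\le\alpha\}\subseteq\mathcal X$, as used in [7], lies in the Euclidean unit ball. Start from $\mathbf 1/(2\kappa)\in\frac12\mathcal C$, with $\kappa$ from Proposition 2. After $T<M/2$ steps, the $M-2T$ middle states equal $0.4^T/(2\kappa)$, whatever the input. Reaching such an ellipsoid therefore requires $T=\Omega(\log M)$.

### 4.2 Opposed delay lines

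A set of small width cannot enforce many relations across one link.

**Proposition 4.** *Suppose that removing one link splits the network into two parts, and write $x=(x',x'')$ accordingly. Let $\mathcal S$ have width at most $d$ and contain $x(p)$ for all $p\in[-1,1]^D$, where $x(\cdot)$ is affine and $D>d$. Then $(x'(p),x''(-p))\in\mathcal S$ for some $p\in[-1,1]^D$ that has an entry equal to $1$.*

*Proof.* For each vertex $v$ of the cube, choose link variables $s^v$ that certify $x(v)\in\mathcal S$. Put

$$
s(p)=\sum_v s^v\prod_{k=1}^D\frac{1+v_kp_k}{2}.
$$

The coefficients are convex weights with barycenter $p$, so $s(p)$ certifies $x(p)\in\mathcal S$.

By the Borsuk–Ulam theorem [26], a continuous map from the boundary of the cube to $\mathbb R^d$, with $d<D$, takes equal values at some pair $\pm p$. Apply this to the component of $s$ on the removed link, and choose the sign so that $p$ has an entry $1$. Using $s(p)$ in the first part and $s(-p)$ in the second certifies the claimed point. ∎

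**Theorem 5.** *Call $\mathcal S$ an $\varepsilon$-approximation if $(1-\varepsilon)\mathcal C\subseteq\mathcal S\subseteq\mathcal C$.*

1. *Let $\kappa\ge8$, $\nu\ge1$ and $0<\varepsilon\le\frac12$. There is a controllable chain satisfying Assumption 1, with local dimension $\nu$ and stabilizability bound $\kappa$, in which every $\varepsilon$-approximation has width at least $\frac1{12}\nu\kappa\ln(1/\varepsilon)$.*
2. *There are arbitrarily large networks of maximum degree three that satisfy Assumption 1, (R1) and (R2) with $\beta=2$, in which every $\varepsilon$-approximation with $\varepsilon<\frac12$ has width at least $\log_2M-1$.*

*Proof.* (1) Let $h=4/\kappa$ and $L=\lceil\kappa\ln(1/\varepsilon)/12\rceil$. Consider the chain with states $a_L,\dots,a_1,w,b_1,\dots,b_L\in\mathbb R^\nu$ and dynamics

$$
w^+=(1+h)w+hu,\qquad a_j^+=(1-h)a_{j+1},\qquad b_j^+=(1-h)b_{j+1}\quad(j<L),
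$$

together with $a_L^+=u_a$ and $b_L^+=u_b$. It is controllable. All entries of the states, of the inputs, and of $a_1+w+b_1$ must lie in $[-1,1]$. Let $Q$ and $R$ be identities.

The feedback $u=-2w$, with all other inputs zero, gives (2) with $c_k=3(1-h)^k$, whose sum is $3/h\le\kappa$. Its cost is at most $5\|x\|^2/(2h-h^2)\le\kappa\|x\|^2$. So $\kappa$ is a stabilizability bound.

For $p=(p_1,\dots,p_L)\in[-1,1]^{\nu L}$, consider the state $w=\mathbf 1$, $a_j=p_j$, $b_j=-p_j$. It lies in $\mathcal C$, since $u=-\mathbf 1$ and $u_a=u_b=0$ keep $w=\mathbf 1$ and $a_1+b_1=0$.

Suppose that an $\varepsilon$-approximation has width below $\nu L$. Apply Proposition 4 to these states scaled by $1-\varepsilon$, cutting between $w$ and $b_1$. We obtain a state in $\mathcal C$ in which, for some $j$ and in some coordinate, $w=a_j=b_j=1-\varepsilon$.

In that coordinate, $u\ge-1$ implies $1-w^+\le(1+h)(1-w)$. The coupling constraint at time $t=j-1$ therefore requires

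$$
2(1-\varepsilon)(1-h)^t\le\varepsilon(1+h)^t .
$$

Since $h\le\frac12$, this gives

$$
\ln(1/\varepsilon)\le t\ln\frac{1+h}{1-h}\le3h(L-1)<\ln(1/\varepsilon),
$$

a contradiction.

(2) Join the roots of two complete binary trees with $L\ge2$ levels of scalar subsystems, so that $M=2^{L+1}-2$. The next state of a leaf is its input. The next state of any other node is the mean of its two children. All states and inputs, and the sum of the two roots, must lie in $[-1,1]$. Let $Q$ and $R$ be identities. Then $\|A\|^2=\frac12$, so $P\preceq2I$, and (R1) holds with $\beta=2$.

For $p\in[-1,1]^L$, give level $j$ the value $p_j$ in the first tree and $-p_j$ in the second. Zero inputs show that this state lies in $\mathcal C$. If the width is below $L$, Proposition 4 gives a state in $\mathcal C$ in which some level $j$ equals $1-\varepsilon$ in both trees. After $j-1$ steps the roots sum to $2(1-\varepsilon)>1$, a contradiction. ∎

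For $\kappa\ge8$ and $\varepsilon\le1/\kappa$, the smallest $N$ in (4) satisfies $N+1\le11\kappa\ln(1/\varepsilon)$. By Theorems 1 and 5, the worst-case width needed for a control invariant $\varepsilon$-approximation then lies between

$$
\tfrac1{12}\,\nu\kappa\ln(1/\varepsilon)\qquad\text{and}\qquad22\,\nu\kappa\ln(1/\varepsilon).
$$

Theorem 5 also applies to the feasible set of any recursively feasible convex DMPC problem, with the shared predictions counted among the link variables. For $\kappa=8$ and $\nu=1$ the chains above are $8$-regular, so the order $\log(1/\delta)$ in Theorem 4 is optimal. Part 2 shows that bounded degree cannot replace (R3).

## 5. Conclusion

For stabilizable linear networks with bounded polyhedral constraints and positive definite costs, a slightly tightened and slightly reweighted tail provides distributed terminal ingredients. They keep the guarantees of [8] without a structured Lyapunov function, and they recover any prescribed fraction of the maximal control invariant set. At high accuracy, their width is worst-case optimal up to a constant. On $\beta$-regular networks, the closed loop is also nearly optimal, with local problems whose size does not depend on the network size.

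The constants have not been optimized, and $N$ may be large in practice. For $\varepsilon>1/\kappa$, the upper and lower bounds differ by a factor of order at most $\log\kappa$. We have also assumed an exact model and exact solutions of (9). Disturbances and early termination of the distributed solver are left for future work.
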